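# The General Routing Problem polyhedron: Framed honeycomb facets and their coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corberán and Sanchis proved that a honeycomb inequality induces a facet of the General Routing Problem polyhedron when its shrunk graph is 2-connected. We extend this theorem to configurations in which several weighted honeycombs are attached to a common tree and R-odd nodes are allowed. The new family contains all honeycomb inequalities, and the path-bridge inequalities whose end sets are adjacent. If the honeycomb trees satisfy an ordering condition, which holds for instance when no two split nodes are adjacent, we give all the coefficients in closed form and a necessary and sufficient condition for inducing a facet. For arbitrary trees we give a sufficient condition, and we show that computing the coefficients of a honeycomb inequality is NP-hard, whichever lifting order is chosen.

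*Keywords:* General Routing Problem; Rural Postman Problem; Graphical Traveling Salesman Problem; Facets of polyhedra; Lifting

## 1. Introduction

Consider a connected undirected graph $G=(V,E)$ with non-negative edge costs, required vertices $V_R$ and required edges $E_R$. The *General Routing Problem* (GRP) of Orloff [13] asks for a cheapest closed walk containing all of them. It has two well-known special cases:

(a) the *Graphical Traveling Salesman Problem* (GTSP), where all vertices and no edges are required;

(b) the *Rural Postman Problem*, where only edges are required.

The K-C facets of the associated polyhedron [4] have been generalized in two directions. The path-bridge inequalities of Letchford [9] use several paths with different weights and admit two R-odd nodes. The honeycomb inequalities of Corberán and Sanchis [5] use one tree with unit weights and admit no R-odd node. Theorem 4.2 of [5] gives a sufficient condition for the latter to induce facets. Their coefficients are given explicitly when all split nodes are leaves of the tree, and are otherwise defined in part by sequential lifting.

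This paper strengthens that theorem in three ways (Theorem 5.3). We prove it for a family that combines the two directions. For a class of trees that we call orderable, we replace the lifting by a formula. For the same class, we determine exactly which inequalities of the family induce facets. Theorem 6.1 shows that, unless P = NP, no efficiently computable formula covers all trees.

## 2. Problem definition and notation

Parallel edges are allowed in $G$, and the ends of required edges are required vertices. A *semitour* is a vector $x\in\mathbb Z_+^E$ which, with one further copy of each required edge, forms an even multigraph having all of $V_R$ in one component. The convex hull GRP($G$) of the semitours is full dimensional, because two copies of any edge can be added to a semitour.

We use configurations as in [5,12]. Let $\mathcal B$ be a partition of $V$ into sets inducing connected subgraphs, called *nodes*. Shrinking the nodes and merging parallel edges gives the graph $G_C=(\mathcal B,\mathcal E)$. A node is *R-odd* if an odd number of required edges leave it. A *semitour of $G_C$* is a vector in $\mathbb Z_+^{\mathcal E}$ that has odd degree exactly at the R-odd nodes and, with the required edges, connects all nodes containing required vertices.

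An inequality $cx\ge c_0$ on $G_C$ is read on $G$ by giving coefficient zero to the edges inside nodes, and to every other edge the coefficient of its image. A semitour is *tight* if $cx=c_0$.

**Lemma 2.1.** *Let $cx\ge c_0$, with $c_0>0$, hold for all semitours of $G_C$. Then it is valid for* GRP($G$). *It induces a facet if and only if every linear equation satisfied by the tight semitours of $G_C$ is a multiple of $cx=c_0$.*

**Proof.** Semitours of $G$ project to semitours of $G_C$. This gives validity and necessity.

Conversely, a semitour of $G_C$ extends to $G$ for any choice of edges representing it: inside each node, correct the parities along paths and add two copies of every edge. Assume the condition, and let $fx=f_0$ hold for all tight semitours of $G$. Adding two copies of an edge inside a node shows that its coefficient in $f$ is zero. Every $e\in\mathcal E$ is used by a tight semitour, since $x_e=0$ is not a multiple of $cx=c_0$. Changing the representative of $e$ shows that all its representatives have the same coefficient. So $fx=f_0$ is an equation on $G_C$, and hence a multiple of $cx=c_0$. □

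We also recall *sequential lifting*. Suppose that some edges of $\mathcal E$ have non-negative coefficients, that $cx\ge c_0$ holds for the semitours supported on them, and that one of these is tight. The next edge $e$ receives

$$c_e=\max\Big\{\Big(c_0-\sum_{e'\ne e}c_{e'}x_{e'}\Big)\Big/x_e\Big\},$$

where $x$ ranges over the semitours using $e$ and otherwise only edges already treated. The maximum exists and is non-negative, because two copies of $e$ can be added to a tight semitour and multiplicities above two can be reduced by two. Validity is preserved, and some tight semitour uses $e$ and otherwise only earlier edges.

The nodes will be grouped into *classes*. Each class contains a required vertex, and no required edge joins two classes. A node is *split* if its class contains another node. A multigraph *connects the classes* if it becomes connected when each class is shrunk. Every semitour does so.

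## 3. Known facets of the GRP polyhedron

A *coloured tree* is a tree $T$ whose nodes are partitioned into $K$ classes, with adjacent nodes in different classes. Its *shrunk graph* $H$ is the multigraph obtained by shrinking each class. Let $d(w,z)$ be the number of edges of the path $T[w,z]$, and $k(w,z)$ the number of classes that this path meets.

1. *Honeycomb inequalities* [5]. Here $T$ is a coloured spanning tree of $G_C$ with $K\ge3$. No node is R-odd, each class is connected by required edges, and nodes of the same class are at distance at least 3 in $T$. The inequality is $cx\ge2(K-1)$, where:
   - (I) $c_{wz}=d(w,z)-2$ if $w,z$ is the only pair of nodes of $T[w,z]$ sharing a class;
   - (II) $c_{wz}=d(w,z)$ if no two nodes of $T[w,z]$ share a class;
   - (III) the other edges are lifted sequentially, in any order.

   The inequality is valid, and it induces a facet if $H$ is 2-connected [5, Theorems 4.1 and 4.2].

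2. *Path-bridge inequalities* [9]. Two end sets are joined by $m$ paths of nodes and by $b$ required edges, with $m+b\ge3$ odd. The case $b=0$ gives the path inequalities of Cornuéjols, Fonlupt and Naddef [6].

Both families are used in the algorithm of [1], and have been carried over to mixed and windy graphs [2,3]. Reinelt and Theis [14] obtain facets of a bounded GRP polytope by transforming known ones. The linear $s$-sums of [5,12] combine facets, leaving the crossing coefficients to be lifted, and may also produce some of the inequalities below.

Letchford [10] derives large classes of valid GRP inequalities from the GTSP, for which the handle-and-tooth inequalities of Fleischmann [7] and Naddef [11] are available. When all split nodes are leaves of their trees, our inequalities also have handle-and-tooth form, and we claim no novelty for their validity. Our contribution in that case is the facet criterion.

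## 4. Coefficients of the honeycomb inequalities

For a coloured tree $T$, define

$$\sigma(w,z)=2\big(k(w,z)-1\big)-d(w,z). \tag{4.1}$$

This agrees with (I) and (II). For a multigraph $y$ on the nodes of $T$, let $\sigma(y)$ be the sum of $\sigma$ over its edges.

A node $a$ *claims* the tree edge $ab$ if the component of $T-ab$ containing $b$ has a node in the class of $a$. We call $T$ *orderable* if its classes can be ordered so that the class of $a$ precedes that of $b$ whenever $a$ claims $ab$. This amounts to the acyclicity of a digraph on the classes.

Only split nodes claim edges. Hence $T$ is orderable if no two split nodes are adjacent, and in particular in the leaf case of [5]. The tree in Fig. 10 of [5], which needed lifting there, has adjacent split nodes and is also orderable.

**Theorem 4.1.** *If $T$ is orderable, then $\sigma\ge0$, and $\sigma(y)\ge2(K-1)$ for every even multigraph $y$ on the nodes of $T$ that connects the classes.*

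**Proof.** (a) *The function $\sigma$ is a sum of cuts.* The *sides* of a tree edge are the two components left by deleting it. Form a family $\mathcal U$ of node sets by taking:

- one side of each unclaimed edge;
- for each class $A$, every component of $T-A$ with at least two boundary edges in $T$.

The boundary edges of the sets taken for $A$ are exactly the edges claimed by nodes of $A$. By orderability, no edge is claimed by both ends. So every tree edge is in the boundary of exactly one member of $\mathcal U$.

Each member induces a subtree, so $T[w,z]$ crosses its boundary at most twice, and exactly once if and only if it separates $w$ from $z$. The members crossed twice correspond bijectively to the pairs of successive occurrences of a class along the path. There are $d(w,z)+1-k(w,z)$ such pairs. The number of members separating $w$ from $z$ is therefore

$$d(w,z)-2\big(d(w,z)+1-k(w,z)\big)=\sigma(w,z).$$

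(b) *A dimension count.* Let $S$ be a nonempty node set with at most one node in each class. Let $\Lambda\subseteq\mathbb R^S$ be spanned by the all-ones vector and the incidence vectors of the sets $U\cap S$, $U\in\mathcal U$. Call a node set *spanned* if its incidence vector, restricted to $S$, lies in $\Lambda$. We show, by induction along the order of the classes, that the sides of all edges incident with a class $A$ are spanned.

A component of $T-A$ either belongs to $\mathcal U$ or is a side of an edge not claimed by its end in $A$. In the second case the edge is unclaimed, or is claimed by a node of an earlier class. Thus every component of $T-A$ is spanned. So is $A$, the complement of their union. Since $|A\cap S|\le1$, every subset of $A$ is spanned. A side of an edge incident with $A$ is a disjoint union of components of $T-A$ and a subset of $A$, which completes the induction.

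The complement of a single node is a disjoint union of sides, so $\Lambda=\mathbb R^S$. Hence at least $|S|-1$ members of $\mathcal U$ separate two nodes of $S$.

(c) Decompose $y$ into cycles, allowing cycles of length two. If a cycle $C$ meets $\kappa(C)$ classes, apply (b) to one node of $C$ from each of them. At least $\kappa(C)-1$ members of $\mathcal U$ have their cut crossed by $C$, each at least twice, so $\sigma(C)\ge2(\kappa(C)-1)$. Finally, $\sum_C(\kappa(C)-1)\ge K-1$, because $y$ connects the classes. □

The hypothesis cannot simply be omitted. On the path with classes $A,B,C,A,B$, the two ends have $\sigma=0$. Doubling the edge joining them and the edge $BC$ gives $\sigma(y)=2<4$.

For a set $X$ of tree edges, let $r(X)$ be the largest size of a forest of $H$ contained in $X$.

**Lemma 4.2.** *Let $T$ be orderable, with its edges partitioned into sets $E',E''$ such that exactly one class $Z$ is incident with both. For $X\in\{E',E''\}$ and $P=T[w,z]$, put $\sigma_X(w,z)=2r(P\cap X)-|P\cap X|$. If $y$ attains equality in Theorem 4.1, then $\sigma_{E''}(y)=2r(E'')$.*

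**Proof.** The function $r$ is additive over $E'$ and $E''$, and $r(P)=k(w,z)-1$. Thus $\sigma=\sigma_{E'}+\sigma_{E''}$ and $K-1=r(E')+r(E'')$.

Contract $E'$ in $T$ and merge the classes incident with $E'$ into $Z$. The resulting coloured tree has $r(E'')+1$ classes, and its function (4.1) is $\sigma_{E''}$. No new claim arises, since a path of $T$ from an edge of $E''$ to an edge of $E'$ passes through a node of $Z$. Theorem 4.1 gives $\sigma_{E''}(y)\ge2r(E'')$, and symmetrically $\sigma_{E'}(y)\ge2r(E')$. Their sum holds with equality, so both do. □

## 5. Framed honeycomb inequalities

In a path-bridge configuration, all the paths have the same two ends. We now replace the paths by coloured trees, and the two ends by a further tree along which they are attached.

A *framed honeycomb configuration* consists of:

- a distinguished class $A_0$;
- a tree $\tau$ of $G_C$, the *frame*, with all its nodes in $A_0$ and with edge lengths $\ell_e>0$ (it may be a single node);
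- trees $T_1,\dots,T_m$ of $G_C$, $m\ge1$, with weights $\lambda_j>0$.

We regard the frame edges as line segments, and write $\ell(\cdot,\cdot)$ for distance in $\tau$ and $\ell(\tau)$ for its total length. The following conditions are imposed.

**(F.1)** The sets $W_j=V(T_j)\setminus V(\tau)$ partition $\mathcal B\setminus V(\tau)$. Each class other than $A_0$ lies in one $W_j$. Adjacent nodes of $T_j$ belong to different classes.

**(F.2)** Each $T_j$ contains a path $p_0,\dots,p_{n_j}$ in $W_j$, its *spine*, with $n_j\ge0$. If $n_j\ge1$, no spine node is split. The nodes of $T_j$ on the frame, its *anchors*, are leaves of $T_j$ adjacent to the spine. Let $i_j(a)$ be the index of the neighbour of the anchor $a$. There are anchors $u_j$ and $v_j$ with indices $0$ and $n_j$. Every anchor $a$ lies on $\tau[u_j,v_j]$ and satisfies $\ell(u_j,a)=i_j(a)\lambda_j$.

**(F.3)** The R-odd nodes are the nodes of odd degree in the multigraph formed by $\tau$ and the $m$ *chords* $u_jv_j$. Chords need not belong to $\mathcal E$, and a chord is a loop if $n_j=0$.

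**(F.4)** Each class other than $A_0$ is connected by required edges. The class $A_0$ is connected by required edges and chords, even after deleting any one or two chords.

Each $T_j$ is a coloured tree, and we denote its data by $K_j,H_j,\sigma_j$. The frame and the trees form the *skeleton*. A *framed honeycomb inequality* is any sequential lifting of

$$\sum_{e\in\tau}\ell_ex_e+\sum_{j=1}^m\lambda_j\sum_{e\in T_j}x_e\ \ge\ c_0:=\ell(\tau)+\sum_{j=1}^m\lambda_j(2K_j-2-n_j). \tag{5.1}$$

To describe its coefficients we give each node a position on the frame, extending the way nodes are spaced along the paths in [6,9]. For $w\in W_j$, let $i(w)$ be the index of the spine node nearest to $w$ in $T_j$. Let $h(w)$ be the point of $\tau[u_j,v_j]$ at distance $i(w)\lambda_j$ from $u_j$, and put

$$\rho(w)=\lambda_j\big(\sigma_j(w,u_j)-i(w)\big).$$

For a frame node, put $h(w)=w$ and $\rho(w)=0$. An edge of $\mathcal E$ is *inner* if both ends lie in one $W_j$, and *outer* otherwise. Define

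$$c_{wz}=\begin{cases}\lambda_j\sigma_j(w,z)&\text{if } w,z\in W_j,\\ \rho(w)+\rho(z)+\ell\big(h(w),h(z)\big)&\text{if } wz\text{ is outer.}\end{cases} \tag{5.2}$$

Let $\hat T_j$ arise from $T_j$ by attaching an auxiliary leaf of class $A_0$ to each spine node that has no anchor. Write $g_i$ for the anchor or auxiliary leaf at $p_i$, and extend $\sigma_j$ to $\hat T_j$.

**Lemma 5.1.** *We have $\sigma_j(g_i,g_{i'})=|i-i'|$ and, for $w\in W_j$,*

$$\lambda_j\sigma_j(w,g_i)=\rho(w)+|i-i(w)|\lambda_j .$$

*If $T_j$ is orderable, so is $\hat T_j$.*

**Proof.** This is immediate for $n_j=0$, so let $n_j\ge1$. For $i\ne i'$, the path from $g_i$ to $g_{i'}$ has $|i-i'|+2$ edges and meets as many classes. The path from $w$ to $g_i$ has $|i-i(w)|$ more edges, and as many more classes, than the path to $g_{i(w)}$. Since $g_0=u_j$, both formulas follow.

Consider an edge $ab$ of $T_j$ with $a\in A_0$. If the side of $b$ contains an auxiliary leaf, it contains the whole spine and hence $u_j$ or $v_j$. So the only new claims are those of the auxiliary leaves. The spine classes claim nothing and can be placed last in the order. □

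In particular $\rho(p_i)=\lambda_j$, so (5.2) agrees with (5.1) on the skeleton.

**Theorem 5.2.** *Let $c$ be given by (5.2). Then $cx\ge c_0$ for every semitour supported on the skeleton. If all the $T_j$ are orderable, this holds for every semitour of $G_C$.*

**Proof.** We split $x$ into multigraphs $x^j$ on the nodes of $\hat T_j$ and segments of the frame. Each copy of an inner edge goes to the corresponding $x^j$. Each copy of an outer edge $wz$ gives the segment $\tau[h(w),h(z)]$. It also gives the edge $wg_{i(w)}$ of $x^j$ if $w\in W_j$, and likewise for $z$. If $L$ is the total length of the segments, Lemma 5.1 gives

$$cx=L+\sum_j\lambda_j\sigma_j(x^j). \tag{5.3}$$

(a) *The trees.* The nodes of $W_j$ have even degree in $x^j$, by (F.3). Merging all classes not met by $T_j$ into $A_0$ shows that $x^j$ connects the classes of $\hat T_j$. Let $J_j$ be the set of $i\in\{1,\dots,n_j\}$ such that $g_0,\dots,g_{i-1}$ have odd total degree in $x^j$. Adding the edges $g_{i-1}g_i$, $i\in J_j$, to $x^j$ gives an even multigraph $y^j$. We assert that

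$$\sigma_j(y^j)=\sigma_j(x^j)+|J_j|\ge2(K_j-1). \tag{5.4}$$

If $T_j$ is orderable, this is Theorem 4.1 for $\hat T_j$.

If $x$ is supported on the skeleton, $x^j$ is its restriction to $T_j$. Let $J_j$ consist of $q$ maximal runs of consecutive integers. The edges of odd multiplicity in $x^j$ then form $q$ disjoint paths between anchors, with $|J_j|+2q$ edges and $|J_j|+q$ spine nodes in all. Connecting the remaining classes takes at least $K_j-1-|J_j|-q$ further edges, each used at least twice. So $x^j$ has at least $2(K_j-1)-|J_j|$ edges, which proves (5.4).

(b) *The frame.* Let $\xi$ be a point of $\tau$ that is not of the form $h(w)$. Let $N(\xi)$ count the segments containing $\xi$, and $\mu(\xi)$ the paths $\tau[u_j,v_j]$ containing it. Let $\mu'(\xi)\le\mu(\xi)$ count the indices $j$ for which $\xi$ lies between $h(p_{i-1})$ and $h(p_i)$ for some $i\in J_j$.

Fix a component $X$ of $\tau-\xi$. Modulo 2, $N(\xi)$ is the number of ends $w$ of outer edges of $x$ with $h(w)\in X$. By (F.3), the ends on the frame contribute $1+\mu(\xi)$ modulo 2. The ends in $W_j$ contribute the total degree in $x^j$ of the nodes $g_i$ with $h(p_i)\in X$. This is odd exactly when $j$ is counted by $\mu'(\xi)$.

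Thus $N(\xi)+\mu(\xi)-\mu'(\xi)$ is odd and non-negative, and so at least 1. Integrating over the frame,

$$L+\sum_j\lambda_j(n_j-|J_j|)\ge\ell(\tau).$$

Add $\lambda_j$ times (5.4) for each $j$, and use (5.3). □

The facet criterion involves two linear systems. The *exits* of a node $w\in W_j$ are $u_j$ and $v_j$, with offsets $o(w,u_j)=i(w)\lambda_j$ and $o(w,v_j)=(n_j-i(w))\lambda_j$. A frame node is its own only exit, with offset zero. For an outer edge $wz$ and exits $s$ of $w$ and $t$ of $z$, consider the linear form

$$D^{st}_{wz}(\ell,\lambda)=\ell(s,t)-o(w,s)-o(z,t).$$

Then

$$\ell\big(h(w),h(z)\big)=\max_{s,t}D^{st}_{wz}(\ell,\lambda). \tag{5.5}$$

Indeed, the triangle inequality bounds each form by the left-hand side. At most one of the paths from $h(w)$ to its exits starts in any given direction, and likewise for $z$. So $s$ and $t$ can be chosen with $s,h(w),h(z),t$ in this order on a path, which gives equality.

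Call $(s,t)$ *aligned* for $wz$ if it attains the maximum in (5.5). The two systems, in real unknowns $(\ell',\lambda')$, are

$$\ell'(u_j,a)=i_j(a)\lambda'_j\quad\text{for all } j\text{ and all anchors } a\text{ of }T_j, \tag{A}$$

$$D^{st}_{wz}(\ell',\lambda')=D^{s't'}_{wz}(\ell',\lambda')\quad\text{for all outer } wz\in\mathcal E\text{ and aligned }(s,t),(s',t'). \tag{B}$$

Here $\ell'(a,b)$ is the sum of $\ell'$ over $\tau[a,b]$. Both systems are solved by $(\ell,\lambda)$. We call a system *rigid* if all its solutions are multiples of $(\ell,\lambda)$.

Before stating the main theorem, we construct the semitours used in its proof. A *$(w,z)$-cover* of $T_j$ consists of $T_j[w,z]$ and two copies of each of $K_j-k(w,z)$ further edges of $T_j$, chosen so as to connect its classes. It has $2(K_j-1)-\sigma_j(w,z)$ edges. Let $x^0$ consist of the frame and a $(u_j,v_j)$-cover of each $T_j$. We modify it in three ways.

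**(S.1)** For an anchor $a$ of $T_j$, remove $\tau[u_j,a]$ and replace the $j$th cover by an $(a,v_j)$-cover.

**(S.2)** For an inner edge $wz$ in $W_j$, add $wz$, remove $\tau[u_j,v_j]$ and replace the $j$th cover by a $(w,z)$-cover.

**(S.3)** For an outer edge $wz$ and an aligned pair $(s,t)$, add $wz$ and remove $\tau[s,t]$. If $w\in W_j$, replace the $j$th cover by a $(w,\bar s)$-cover, where $\{s,\bar s\}=\{u_j,v_j\}$. Do likewise for $z$ and $t$.

The vector $x^0$ has the right parities by (F.3), and the modifications preserve them. In each case the covers connect the classes, and all but at most two of them join the ends of their chord. By (F.4), all these vectors are semitours.

**Theorem 5.3.** *Consider a framed honeycomb configuration on $G$.*

*(i) If no $H_j$ has a cut node and (A) is rigid, every sequential lifting of (5.1) induces a facet of* GRP($G$).

*(ii) Suppose that all the $T_j$ are orderable. Then every sequential lifting of (5.1) has the coefficients (5.2). This inequality induces a facet of* GRP($G$) *if and only if no $H_j$ has a cut node and the joint system (A), (B) is rigid.*

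**Proof.** (a) *Costs of the semitours.* Give the frame edges arbitrary costs $\ell'_e$ and the edges of $T_j$ an arbitrary common cost $\lambda'_j$. Let $c'_0$ and $\rho'$ be $c_0$ and $\rho$ evaluated at $(\ell',\lambda')$. By Lemma 5.1, $x^0$ costs $c'_0$. Not counting the added copy of $wz$, the modified semitours cost

$$\begin{aligned}
\text{(S.1)}\quad&c'_0+i_j(a)\lambda'_j-\ell'(u_j,a),\\
\text{(S.2)}\quad&c'_0+n_j\lambda'_j-\ell'(u_j,v_j)-\lambda'_j\sigma_j(w,z),\\
\text{(S.3)}\quad&c'_0-\rho'(w)-\rho'(z)-D^{st}_{wz}(\ell',\lambda').
\end{aligned} \tag{5.6}$$

Taking $(\ell',\lambda')=(\ell,\lambda)$ shows that all these semitours are tight for (5.2).

(b) *Coefficients for the skeleton.* Suppose that no $H_j$ has a cut node. Let $fx=f_0$ hold for all tight semitours of a lifting of (5.1). In (S.1) with $a=v_j$, the new cover can be any doubled spanning tree of $H_j$. Any two edges of $H_j$ lie on a common cycle, so there are two spanning trees that differ only by exchanging them. As in [5], it follows that $f$ has a constant value $\lambda'_j$ on $T_j$.

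Let $\ell'$ be the restriction of $f$ to the frame. Then $x^0$ gives $f_0=c'_0$, and (5.6) for (S.1) shows that $(\ell',\lambda')$ solves (A).

If (A) is rigid, $fx=f_0$ agrees on the skeleton with a multiple of (5.1). The tight semitours supplied by the lifting extend this agreement to the other edges, one at a time. Lemma 2.1 proves (i).

(c) *Coefficients for the other edges.* From now on all the $T_j$ are orderable. The inequality given by (5.2) is valid by Theorem 5.2. Each edge outside the skeleton occurs once in a tight semitour, (S.2) or (S.3), whose other edges are in the skeleton. By induction along any lifting order, the first fact bounds the lifted coefficient above by (5.2), and the second bounds it below. This proves the first assertion of (ii).

Let $f$ be as in (b). By (5.6) and (A), $f_{wz}=\lambda'_j\sigma_j(w,z)$ for an inner edge, while

$$f_{wz}=\rho'(w)+\rho'(z)+D^{st}_{wz}(\ell',\lambda')$$

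for an outer edge and every aligned pair. Hence $(\ell',\lambda')$ also solves (B). If the joint system is rigid, these formulas show that $(f,f_0)$ is a multiple of $(c,c_0)$. This proves sufficiency in (ii).

(d) *Necessity of rigidity.* Let $(\ell',\lambda')$ solve (A) and (B) without being a multiple of $(\ell,\lambda)$. For small $\varepsilon>0$, the vectors $(\ell,\lambda)\pm\varepsilon(\ell',\lambda')$ are positive and solve (A). They define configurations on the same skeleton, and hence valid inequalities $c^\pm x\ge c_0^\pm$.

For small $\varepsilon$, the new maxima in (5.5) are attained at pairs aligned for $(\ell,\lambda)$, and by (B) all these pairs give the same value. Thus $(c,c_0)$ is the average of $(c^+,c_0^+)$ and $(c^-,c_0^-)$. Every tight semitour then satisfies $c^+x=c_0^+$, which is not a multiple of $cx=c_0$. By Lemma 2.1, no facet is induced.

(e) *Necessity of the condition on $H_j$.* Let $H_j$ have a cut node $Z$. The spine and anchor edges form a subgraph of $H_j$ without a cut node, namely a single edge or a cycle with possibly some additional edges. So the edges of $\hat T_j$ have a partition $E',E''$ as in Lemma 4.2, with the spine and all edges $g_ip_i$ in $E'$.

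A tight semitour attains equality in (5.4). Since $\sigma_{E''}(g_{i-1},g_i)=0$, Lemma 4.2 gives $\sigma_{E''}(x^j)=2r(E'')$. This is a linear equation in $x$, with coefficient 1 on $E''$ and 0 on $u_jp_0$. It is not a multiple of $cx=c_0$, so again no facet is induced. □

For rational data, the conditions of Theorem 5.3 can be tested in polynomial time.

A honeycomb configuration is the case $m=1$, $\lambda_1=1$, $n_1=0$, with one leaf of $T$ as the frame. Then (5.2) equals $\sigma$ on all edges, and rigidity is automatic. If the edges of types (I) and (II) are lifted first, they receive the coefficients of [5], by the validity theorem of [5] and the semitours (S.2) and (S.3). Thus (i) contains Theorem 4.2 of [5], and (ii) gives the following.

**Corollary 5.4.** *If the tree of a honeycomb configuration is orderable, then for every lifting order the honeycomb inequality is*

$$\sum_{wz\in\mathcal E}\big(2k(w,z)-2-d(w,z)\big)x_{wz}\ge2(K-1).$$

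*It induces a facet if and only if the shrunk graph is 2-connected.*

Next, let the frame be one edge of length 1, and let each $T_j$ be a path between its ends with $\lambda_j=1/n_j$. Then (A) is rigid, and we recover the path-bridge inequalities whose end sets are nonempty and adjacent.

For a facet of a different kind, let the frame be a path with nodes at positions $0,5,6,7,10,14$. Attach four trees, each consisting of three spine nodes and three anchors, with anchors at

$$(0,5,10),\qquad(0,7,14),\qquad(5,6,7),\qquad(6,10,14).$$

Their weights are $5,7,1,4$, and no two of them share more than one node. Let $G$ be complete on these 18 vertices, all required, and let $E_R$ be a star spanning the six frame vertices. Conditions (F.1)–(F.4) hold, the trees are orderable, and no $H_j$ has a cut node.

In a solution of (A), let the nodes $0,5,7$ have positions $0,\alpha,\beta$. The first three trees place the nodes $10,14,6$ at $2\alpha$, $2\beta$ and $(\alpha+\beta)/2$. The fourth then forces $7\alpha=5\beta$, so (A) is rigid. We obtain a facet with right-hand side 82 and all coefficients positive. Its configuration has six R-odd nodes, whereas honeycomb configurations and those taken from the GTSP in [5] have none, and path-bridge configurations have at most two.

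The theorem also gives facets of the GTSP polyhedron. Take a skeleton satisfying (F.1), (F.2) and the hypotheses of (i), in which $A_0=V(\tau)$ and all other classes are single nodes. Across each frame edge attach three or four further paths with two spine nodes each, so that the edge lies on an odd number of the paths $\tau[u_j,v_j]$. Rigidity is preserved, and (F.3) and (F.4) now hold with $E_R=\emptyset$. Hence (5.2) defines a GTSP facet on every graph spanned by the enlarged skeleton.

## 6. Complexity of the lifting

**Theorem 6.1.** *Computing the coefficients of a honeycomb inequality of [5] is NP-hard, however the edges of type (III) are ordered. This holds even if $T$ is a path, $H$ is 2-connected and $G_C$ is complete.*

**Proof.** Let $S_1,\dots,S_q$ be three-element sets with union $X$. Finding the least number $\omega$ of them that cover $X$ is NP-hard [8]. By repeating sets, we may assume that each element lies in at least two of them.

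Put $\nu=4q+1-|X|\ge2$. Let $T$ be a path, with ends $u$ and $v$, whose sequence of classes is

$$Z\ L_0\ (B_1S_1B_1)\ L_1\ (B_2S_2B_2)\ \cdots\ (B_qS_qB_q)\ L_q\ Z.$$

Each element of $X$ is a class, and $S_i$ stands for its three elements in any order. Each $L_i$ consists of $4\nu$ unsplit nodes. We call the parts in parentheses *blocks*. If $T$ has $N$ edges, then $N+1-K=\nu$.

Let $G$ be complete on these nodes, all required, with two parallel required edges between successive nodes of each class. This is a honeycomb configuration. The classes outside $X$ lie on one cycle of $H$, and each class in $X$ lies on two of the cycles $B_iS_iB_i$. So $H$ is 2-connected. The *jump* between the two nodes of $B_i$ is of type (I) and has coefficient 2. We prove that every lifting order gives

$$c_{uv}=\gamma:=2(K-1)-N+2(q-\omega),$$

which determines $\omega$. Note that $\gamma\ge N-2\nu>0$.

A cycle $C$ meeting $\kappa(C)$ classes becomes a semitour when two copies of $K-\kappa(C)$ suitable tree edges are added. Hence

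$$c(C)\ge2(\kappa(C)-1). \tag{6.1}$$

Applied to $T[w,z]+wz$, this gives $c\ge\sigma$. Now follow $T$, use the jump in each block outside an optimal cover, and return along $uv$. This cycle meets all classes, so (6.1) gives $c_{uv}\ge\gamma$.

Some tight semitour uses $uv$. In a decomposition of it into cycles, every cycle attains equality in (6.1), since $\sum_C(\kappa(C)-1)\ge K-1$. Two copies of $uv$ do not form such a cycle, because $c_{uv}>0$. So there is a $u$–$v$ path $P$ avoiding $uv$ with

$$c_{uv}=2(\kappa(P)-1)-c(P). \tag{6.2}$$

Call an edge *long* if its tree path contains a whole $L_i$, and *short* otherwise. Write $\nu(e)=d(e)+1-k(e)\le\nu$, so that $\sigma(e)=d(e)-2\nu(e)$. The tree path of a short edge meets at most one block. We have $\nu(e)=1$ if it contains that block, and $\nu(e)=0$ otherwise.

(a) *$P$ has a long edge.* Since $\kappa(P)\le|P|\le N$, (6.2) gives

$$c_{uv}\le N-2-\sum_{e\in P}\big(d(e)-1-2\nu(e)\big).$$

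Each short edge contributes a non-negative term, and each long edge at least $2\nu-2$. Thus $c_{uv}\le N-2\nu\le\gamma$.

(b) *All edges of $P$ are short.* Replace each edge $e$ by its tree path, using the jump if the path contains a block. The replacement costs $\sigma(e)\le c_e$. We obtain a $u$–$v$ walk on tree edges and jumps that meets every class met by $P$.

Let $I$ index the blocks in which the walk visits an element node. It uses every tree edge outside the blocks, pays at least 2 in each block, and pays at least 4 in those indexed by $I$. Therefore $c(P)\ge N-2(q-|I|)$. If $t$ elements lie outside $\bigcup_{i\in I}S_i$, then $\kappa(P)\le K-t$ and $\omega\le|I|+t$. By (6.2), $c_{uv}\le\gamma$. □

## 7. Conclusions

The honeycomb facet theorem extends to a family with several weighted trees and any even number of R-odd nodes. For orderable trees, the coefficients are explicit, and the facets are characterized by a connectivity condition and the rigidity of a linear system. For other trees we have proved only a sufficient condition, and computing the lifted coefficients is NP-hard in general. We have not studied the separation of the new inequalities or their computational effect.
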